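# On Global Convergence of Projected Gradient Descent for Gaussian Unit-Modulus Least Squares without Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unit-modulus least squares (UMLS) is NP-hard. Projected gradient descent (PGD) is known to reach its stationary points and to converge linearly near a nondegenerate local minimum. We show that PGD solves the problem globally in the standard random estimation model, where a unit-modulus signal is observed through an $M\times N$ complex Gaussian matrix with entries of variance $1/N$ and $M/N\to\alpha\ge1$. With high probability, every local minimum lies within a constant times the noise norm of the signal, simultaneously for all noise vectors. For independent Gaussian noise of variance at most $(1-\epsilon)(\alpha-\frac12)/\log N$, there is with high probability only one local minimum. PGD then converges to it from almost every initial point, for all but finitely many step sizes in the usual range, at an asymptotic linear rate that does not deteriorate with $N$.

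## I. Introduction

Unit-modulus least squares is the problem

$$\min_{w\in\mathbb C^N}\ f(w)=\tfrac12\|\Phi w-h\|^2\quad\text{s.t.}\quad |w_j|=1,\ j=1,\dots,N, \tag{1}$$

with $\Phi\in\mathbb C^{M\times N}$ and $h\in\mathbb C^M$. It appears whenever only phases can be chosen or are unknown, as in phase-only beamforming, radar code design and constant-modulus signal estimation.

Problem (1) is NP-hard [3], and its semidefinite relaxation [4] is costly at scale. Tranter *et al.* [2] proposed PGD instead and proved convergence to stationary points. Vu, Raich and Fu [1] found the exact linear rate near a nondegenerate local minimum, together with a ball in which convergence is guaranteed. They observed that this ball is conservative and left its improvement for future work. Neither analysis says which local minimum PGD finds, or how good it is.

We answer both questions for Gaussian measurements of a unit-modulus signal with $M/N\to\alpha\ge1$. With high probability, every local minimum is an accurate estimate, whatever the noise vector. For Gaussian noise below an explicit level of order $1/\log N$, the local minimum is unique. Its region of convergence is then the whole feasible set, up to a null set.

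The difficulty is that $\Phi$ is ill-conditioned when $\alpha=1$, so arguments based on its extreme singular values fail. We use the Lagrange multipliers instead. At a local minimum, positivity of the Hessian forces an identity on their empirical distribution. This identity reduces a first-moment count of local minima to a planar Gaussian integral, which we bound by hand. A separate argument treats points near the signal.

Section II states the model, and Section III reviews earlier work. Section IV gives the results and their proofs, with the lemmas proved in the appendices. Section V concludes.

## II. Problem Statement

### A. Notation

The feasible set is $\mathcal C$, parametrized by $w_j=e^{i\theta_j}$. The norm $\|\cdot\|$ is Euclidean or spectral. Products and functions of vectors act entrywise. A subscript $B$ selects entries or columns indexed by $B$. We write $\lambda_\pm=\max(\pm\lambda,0)$ and apply scalar functions to symmetric matrices spectrally. Probability laws carry the Wasserstein-1 metric, and $\langle\cdot\rangle$ denotes integration against the law under discussion.

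Positive constants $c,C$ do not depend on $N$ and may change between occurrences. An event holds *with overwhelming probability* (w.o.p.) if it has probability at least $1-e^{-cN}$ for all large $N$.

### B. The Gaussian Model

Let $\Phi$ have independent $\mathcal{CN}(0,1/N)$ entries, with $M/N\to\alpha\in(\frac12,\infty)$, and let

$$h=\Phi w^\natural+v, \tag{2}$$

where $w^\natural\in\mathcal C$ is fixed. Put $Q=\Phi^H\Phi$ and $z_0=\alpha-\frac12$. Rotating the columns of $\Phi$ preserves its law, so all proofs take $w^\natural=\mathbf 1$. Standard singular value bounds [19] give, w.o.p.,

$$\|\Phi\|\le C,\qquad \|\Phi\xi\|\ge c\|\xi\|\quad\text{for all real }\xi. \tag{3}$$

### C. Projected Gradient Descent

PGD with step size $\eta>0$ is the iteration

$$w^{(k+1)}=\mathcal P\big(w^{(k)}-\eta\Phi^H(\Phi w^{(k)}-h)\big), \tag{4}$$

where $\mathcal P$ divides each entry by its modulus and sends $0$ to $1$.

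## III. Preliminaries

### A. Existing Convergence Results

For $w\in\mathcal C$, let $r=\Phi w-h$. Define real vectors $\gamma,g$ and real symmetric matrices $W,H$ by

$$\gamma+ig=\bar w\,(\Phi^Hr),\qquad W_{jk}=\operatorname{Re}(\bar w_jQ_{jk}w_k),\qquad H=W-\operatorname{diag}\gamma .$$

Then $g$ and $H$ are the gradient and Hessian of $f$ in the angles $\theta$. At a stationary point, $\gamma$ is the Lagrange multiplier and $H$ is the reduced Riemannian Hessian of [1]. If also $\eta\gamma_j<1$ for all $j$, the point is fixed by (4), with Jacobian

$$M_\eta=I-\eta(I-\eta\operatorname{diag}\gamma)^{-1}H=(I-\eta\operatorname{diag}\gamma)^{-1}(I-\eta W). \tag{5}$$

By [1, Theorem 1], if $H\succ0$ and the spectral radius $\rho(M_\eta)$ is below one, nearby iterates converge linearly with rate $\rho(M_\eta)$.

Global guarantees for related problems rest on good conditioning. Examples are phase synchronization [5]–[7] and the detection of discrete symbols with tall matrices [8]. An argument of this type also applies to (2). If $v=0$, a local minimum satisfies $2\|\Phi(w-\mathbf 1)\|^2=\sum_j\gamma_j|w_j-1|^2$ and $\gamma_j\le Q_{jj}$. It therefore equals $\mathbf 1$ when $2\lambda_{\min}(Q)>\max_jQ_{jj}$, which requires $\alpha$ above $(2+\sqrt2)^2\approx11.66$. For comparison, the Gaussian matrices in the experiments of [1] have $M/N=1.25$.

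### B. Random Landscapes

Counting local minima by the Kac–Rice method is a classical idea. It has been applied to vector spin glasses [9], least squares on a sphere [10], synchronization [11] and empirical risk minimization [12], [13]. Approximate stationary points are treated in [14]. Our first-moment bound belongs to this tradition. Our treatment of Gaussian noise extends the leave-one-out idea, used for phases in [6], to sets of coordinates.

We need the following form of the Marchenko–Pastur theorem [15]. Let $X$ be $2M\times N$ with independent $\mathcal N(0,1/(2N))$ entries, and let the empirical law of a deterministic $\gamma\in\mathbb R^N$ tend to $\nu$. Then the spectral law of $X^\top X-\operatorname{diag}\gamma$ tends in probability to a law $m_\nu$. Its transform $\chi(\zeta)=\int(\lambda-\zeta)^{-1}dm_\nu(\lambda)$ satisfies

$$\chi(\zeta)=\Big\langle\frac1{z(\zeta)-\zeta-\gamma}\Big\rangle,\qquad z(\zeta)=\frac{\alpha}{1+\chi(\zeta)/2},\qquad\operatorname{Im}\zeta>0. \tag{6}$$

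## IV. Convergence Analysis

### A. Solution Properties

For fixed $w$, the matrix $W(w)$ has the law of $X^\top X$. The first lemma shows that $m_\nu$ describes the Hessian even when $w$ and $\gamma$ depend on $\Phi$. In both lemmas, $\nu$ has finite second moment.

**Lemma 1.** *Let $F$ be Lipschitz and $\varepsilon>0$. There is $\delta>0$ such that, w.o.p.,*

$$\Big|\tfrac1N\operatorname{tr}F\big(W(w)-\operatorname{diag}\gamma\big)-\int F\,dm_\nu\Big|\le\varepsilon$$

*for all $w\in\mathcal C$ and all $\gamma\in\mathbb R^N$ whose empirical law is within $\delta$ of $\nu$.*

Call $\nu$ *stable* if $m_\nu$ is supported on $[0,\infty)$.

**Lemma 2.** *If $\nu$ is stable, there is $z>0$ such that $s=1-\gamma/z$ is positive $\nu$-almost surely and*

$$\langle s^{-1}\rangle=2(\alpha-z),\qquad\langle s^{-2}\rangle\le2\alpha, \tag{7}$$

$$L:=\int\log\lambda\,dm_\nu=\langle\log(zs)\rangle+2(z-\alpha)+2\alpha\log(\alpha/z). \tag{8}$$

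Both lemmas are proved in Appendix A.

### B. Algorithm Properties

The next lemma turns uniqueness of the local minimum into global convergence. Its proof is in Appendix B.

**Lemma 3.** *Let $v\sim\mathcal{CN}(0,\sigma^2I)$ be independent of $\Phi$, with $\sigma\ge0$. Almost surely the following holds. Suppose that $\hat w$ is the only stationary point with $H\succeq0$, and that $H(\hat w)\succ0$. Then, for all but finitely many $\eta\in(0,\|\Phi\|^{-2})$, iteration (4) converges to $\hat w$ from almost every point of $\mathcal C$.*

### C. Main Results

**Theorem 1.** *Consider model (2) with $\alpha\ge1$. There are $c,C>0$, depending only on $\alpha$, such that w.o.p., for all $v\in\mathbb C^M$ and $w\in\mathcal C$,*

$$H(w)\succeq-cI\quad\Longrightarrow\quad\|w-w^\natural\|\le C\big(\|v\|+\|g(w)\|\big).$$

*In particular, every local minimum is within $C\|v\|$ of $w^\natural$. For $v=0$, the only local minimum is $w^\natural$.*

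**Theorem 2.** *Consider model (2) with $\alpha\ge1$, and fix $\epsilon\in(0,1)$. Let $v\sim\mathcal{CN}(0,\sigma^2I)$ be independent of $\Phi$, with*

$$0\le\sigma^2\le(1-\epsilon)\,\frac{\alpha-1/2}{\log N}. \tag{9}$$

*There are $c,C>0$, depending only on $\alpha$ and $\epsilon$, such that the following hold with probability tending to one.*

1. *Problem (1) has a unique local minimum $\hat w$, and $H(\hat w)\succeq cI$.*
2. *Every $w\in\mathcal C$ with $H(w)\succeq-cI$ satisfies $\|w-\hat w\|\le C\|g(w)\|$.*
3. *For all but finitely many $\eta\in(0,\|\Phi\|^{-2})$ and almost every $w^{(0)}\in\mathcal C$,*

$$\limsup_{k\to\infty}\|w^{(k)}-\hat w\|^{1/k}\le\rho(M_\eta)\le1-c\eta .$$

The point $\hat w$ is the maximum likelihood estimate. By part 2, any method that finds approximate second-order stationary points also approximates $\hat w$. Part 3 concerns the asymptotic rate and does not bound the time spent near saddle points.

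**Remark 1.** The assumption $\alpha\ge1$ is used only in Lemma 5, whose proof works for $\alpha\ge0.996$. Thus both theorems also cover some matrices with a kernel of dimension proportional to $N$.

### D. Proof of Theorem 1

We first treat points far from the signal, in the noiseless problem. A superscript $0$ marks quantities computed with $v=0$. Let $\mu_w$ be the empirical law of the pairs $(\theta_j,\gamma^0_j(w))$, and write $x=1-\cos\theta$.

Consider a law $\mu$ of $(\theta,\gamma)$ with finite second moment and stable $\gamma$-marginal. Assume that $q=2\langle x\rangle$ and $\mathcal E=\langle\gamma x\rangle$ are positive. With $z$ and $s$ from Lemma 2, put

$$\beta=z^2/\mathcal E,\qquad t=\beta q/\alpha .$$

A *test triple* consists of real numbers $a,b$ and a continuous $\psi:\mathbb R\to[0,\infty)$ of at most linear growth with $\langle\log\psi(s)\rangle>-\infty$. Define

$$V(s,\theta)=(1-s)^2+2a(s-b)x,\qquad Z=\frac\beta\pi\int_{\mathbb R}\int_{-\pi}^{\pi}\psi(s)e^{-\beta V}d\theta\,ds,$$

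$$G(t)=1+\log t-a(1-b)t-2(1-a),$$

$$\Sigma=\log Z-\alpha G(t)+\Big\langle\log s-\frac{1-a}{s}-\log\psi(s)\Big\rangle. \tag{10}$$

**Lemma 4.** *For every such $\mu$, every test triple and every $\varepsilon>0$, there are a neighborhood $O$ of $\mu$ and $\delta,c>0$ such that, for large $N$,*

$$\mathbb P\big(\exists w:\ \mu_w\in O,\ \|g^0(w)\|\le\delta\sqrt N\big)\le e^{N(\Sigma+\varepsilon)}+e^{-cN}.$$

**Lemma 5.** *If $\alpha\ge1$, every such $\mu$ admits a test triple with $\Sigma<0$.*

These lemmas are proved in Appendices C and D. We also need a separation bound: for each $\varepsilon_1>0$ there is $c>0$ such that, w.o.p.,

$$w\in\mathcal C,\ \ \|w-\mathbf 1\|\ge\varepsilon_1\sqrt N\quad\Longrightarrow\quad\|\Phi(w-\mathbf 1)\|^2\ge cN. \tag{11}$$

To see this, cover these points by a $d\sqrt N$-net of at most $(C/d)^N$ of them. Each net point satisfies $\|\Phi(w-\mathbf 1)\|\le C'd\sqrt N$ with probability at most $(C''d/\varepsilon_1)^{2M}$. Since $2\alpha>1$, a union bound with small $d$, together with (3), proves (11).

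**Proposition 1.** *Let $\alpha\ge1$ and $\varepsilon_1>0$. There is $\delta>0$ such that, w.o.p., every $w$ with $\|g^0(w)\|\le\delta\sqrt N$ and $\operatorname{tr}H^0(w)_-\le\delta N$ satisfies $\|w-\mathbf 1\|\le\varepsilon_1\sqrt N$.*

*Proof.* We have

$$\|w-\mathbf 1\|^2=2\sum_jx_j,\qquad\|\Phi(w-\mathbf 1)\|^2=\sum_j(\gamma_j^0x_j+g_j^0\sin\theta_j). \tag{12}$$

By (3), (11) and (12), for small $\delta$ any counterexample has $\mu_w$ in the compact set

$$\mathcal K=\{\mu:\ \langle\gamma^2\rangle\le C,\ 2\langle x\rangle\ge\varepsilon_1^2,\ \langle\gamma x\rangle\ge c/2\}.$$

Each $\mu\in\mathcal K$ has a neighborhood that w.o.p. contains no counterexample once $\delta$ is small. If its $\gamma$-marginal is not stable, this follows from Lemma 1 with $F(\lambda)=\lambda_-$. Otherwise it follows from Lemmas 4 and 5. Take a finite subcover and the smallest $\delta$. ∎

Near the signal we study the gradient step of length $1/z_0$. Put

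$$p=w-\Phi^Hr/z_0,\qquad s_j=1-\gamma_j/z_0,$$

so that $p_j=(s_j-ig_j/z_0)w_j$. Primes denote the same quantities for a second pair $(w',v')$.

**Lemma 6.** *For each $\delta\in(0,1)$ there are $\varepsilon_1,C>0$ such that the following holds w.o.p. Let $w,w'\in\mathcal C$. Suppose that $\|w-\mathbf 1\|$, $\|w'-\mathbf 1\|$, $\|v\|$ and $\|v'\|$ are at most $\varepsilon_1\sqrt N$, and that $|B|\le\varepsilon_1N$.*

*(a) If the principal submatrix of $H(w)$ on $B^c$ is $\succeq-\varepsilon_1I$, then $s_j\ge-\delta$ for all $j\notin B$.*

*(b) Let $\Delta=\|v-v'\|+\|g_{B^c}\|+\|g'_{B^c}\|$. If $s_j+s_j'\ge\delta$ for all $j\notin B$, then*

$$\|w-w'\|\le C\big(\sqrt{|B|}+\Delta\big),\qquad\|p_B-p'_B\|\le\delta\sqrt{|B|}+C\Delta .$$

The proof is in Appendix E.

To prove Theorem 1, take $\varepsilon_1$ from Lemma 6 with $\delta=\frac12$, and let $c$ be small. If $\|v\|+\|g\|\ge c\sqrt N$, the claim follows from $\|w-\mathbf 1\|\le2\sqrt N$. Otherwise, note that $\|g-g^0\|+\|\gamma-\gamma^0\|\le C\|v\|$. Together with $H\succeq-cI$, this gives $\|g^0\|\le Cc\sqrt N$ and $\operatorname{tr}H^0_-\le CcN$. Proposition 1 yields $\|w-\mathbf 1\|\le\varepsilon_1\sqrt N$.

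Now apply Lemma 6 with $B=\emptyset$ and $(w',v')=(\mathbf 1,0)$, for which $s'_j=1$ and $g'=0$. Part (a) gives $s_j\ge-\frac12$, and part (b) gives the claim. ∎

### E. Proof of Theorem 2

The main step is to show that $s_j$ is bounded away from zero at a global minimizer. Fix $\delta\in(0,\frac14)$ with

$$(1-4\delta)^2\ge(1+\epsilon/2)(1-\epsilon)(1+\delta).$$

All estimates below hold with probability tending to one.

*Step 1: pinned problems.* For an index set $B$, let $w^B$ minimize $f$ subject to $w_B=\mathbf 1$. Choose it as a measurable function of $(\Phi_{B^c},v)$. Its residual $r^B$ is then independent of $\Phi_B$. Since $\|r^B\|\le\|v\|=o(\sqrt N)$, (11) places every $w^B$ within the range of Lemma 6.

Let the real vector $\xi$ minimize $\|i\Phi\xi-v\|$. The squared minimum is $\sigma^2/2$ times a chi-square variable with $2M-N$ degrees of freedom, hence equals $(1+o(1))z_0\sigma^2N$. Given $\Phi$, the vector $\xi$ is centered Gaussian with covariance $\preceq C\sigma^2I$, so $\|\xi\|_4\le C\sigma N^{1/4}$. Testing with the point that equals $e^{i\xi_j}$ off $B$ gives

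$$\|r^B\|\le\|i\Phi\xi-v\|+C|B|^{1/4}\|\xi\|_4+C\|\xi\|_4^2 .$$

Hence, for some $\varepsilon_2>0$, all sets with $|B|\le\varepsilon_2N$ satisfy $\|r^B\|^2\le(1+\delta)z_0\sigma^2N$.

*Step 2: a union bound.* We claim that

$$\|\Phi_B^Hr^B\|<(1-4\delta)z_0\sqrt{|B|}\qquad\text{whenever }1\le|B|\le\varepsilon_2N. \tag{13}$$

Let $|B|=k$. Given $r^B$, the squared left side is $\|r^B\|^2/N$ times a Gamma$(k,1)$ variable. By Step 1 and (9), a violation requires this variable to be at least $ky$, where $y=(1+\epsilon/2)\log N$. That event has probability at most $(ye^{1-y})^k$. Since $\sum_{k\ge1}(Nye^{1-y})^k\to0$, (13) follows.

*Step 3: the multipliers.* Let $\hat w=w^\emptyset$ and $B=\{j:s_j(\hat w)<2\delta\}$. Since $\|\gamma(\hat w)\|\le C\|v\|$, we have $|B|=o(N)$. Compare $w=\hat w$ with $w'=w^B$ for the same noise, so that $\Delta=0$.

Lemma 6(a) gives $s_j\ge-\delta$ for all $j$ and $s'_j\ge-\delta$ off $B$. Thus $\|p_B\|\le2\delta\sqrt{|B|}$, and Lemma 6(b) gives $\|p'_B\|\le3\delta\sqrt{|B|}$. But $p'_B=\mathbf 1-\Phi_B^Hr^B/z_0$, so (13) forces $B=\emptyset$.

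Therefore $s_j(\hat w)\ge2\delta$ for all $j$. The same comparison with $B=\{j\}$ now gives $|p_j-1|\le1$, that is, $|\gamma_j(\hat w)|\le z_0$.

*Step 4: conclusion.* Part 2 is trivial if $\|g(w)\|\ge c\sqrt N$. Otherwise Theorem 1 places $w$ within the range of Lemma 6. Comparing $w$ with $\hat w$, with $B=\emptyset$, proves part 2 and hence uniqueness.

Part 2 applies to all $w$ near $\hat w$. Letting $w\to\hat w$ gives $\|\xi\|\le C\|H(\hat w)\xi\|$ for all real $\xi$, which completes part 1.

Finally, let $\eta<\|\Phi\|^{-2}$. Then $\eta\gamma_j\le\eta W_{jj}<1$ at $\hat w$. By (5), the eigenvalues of $M_\eta$ are positive and at most $1-c\eta/(1+\eta z_0)$, and $\eta z_0\le1$. Lemma 3 and [1, Theorem 1] give part 3. ∎

## V. Conclusion and Future Work

In the Gaussian model with $\alpha\ge1$ and noise satisfying (9), the local rate of [1] governs PGD from almost every initial point, and the limit is the global minimizer.

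We do not claim that either threshold is sharp. For $\alpha<\frac12$ the noiseless solution is not isolated, while Lemmas 1–4 and 6 hold for all $\alpha>\frac12$. A better bound on the explicit quantity (10) would therefore lower the required ratio directly. Other open questions are uniqueness beyond (9) and a finite-time bound for PGD from a random start.

## Appendix A. Proofs of Lemmas 1 and 2

*Lemma 1.* Choose deterministic vectors $\gamma^N$ whose empirical laws tend to $\nu$ and have bounded second moments. On $\{\|X\|\le C\}$, the function $X\mapsto\frac1N\operatorname{tr}F(X^\top X-\operatorname{diag}\gamma^N)$ is $C'/\sqrt N$-Lipschitz in Frobenius norm, by the Hoffman–Wielandt inequality. Extend it to all $X$ with the same constant.

The median of the extension tends to $\int F\,dm_\nu$, by the Marchenko–Pastur theorem and the second moment bound. By Gaussian concentration, a deviation of $\varepsilon/3$ from the median has probability at most $2e^{-cN^2}$. A union bound therefore covers all permutations of $\gamma^N$ and an $\ell_\infty$ $\delta$-net of $\mathcal C$, which give $e^{O(N\log N)}$ cases. On event (3), the extension agrees with the original function in every case.

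For any $(w,\gamma)$ in the statement, $W(w)-\operatorname{diag}\gamma$ is within $C\delta N$ in trace norm of one of these cases. Lidskii's inequality completes the proof. ∎

*Lemma 2.* By stability, $\chi$ is analytic near the negative axis, and positive and increasing on it. There $\omega(\zeta)=z(\zeta)-\zeta$ has negative derivative and range $(z,\infty)$, where $z=z(0-)$. Inverting $\omega$ locally in (6) shows that $\langle(\omega-\gamma)^{-1}\rangle$ has continuous real boundary values on $(z,\infty)$. So $\nu$ gives this interval no mass, and (6) holds for $\zeta<0$.

Differentiating (6) gives

$$\chi'=\Big(1+\frac{z(\zeta)^2}{2\alpha}\chi'\Big)\big\langle(\omega-\gamma)^{-2}\big\rangle,\qquad\text{so}\qquad z(\zeta)^2\big\langle(\omega-\gamma)^{-2}\big\rangle<2\alpha .$$

Also $z(\zeta)\chi(\zeta)=2(\alpha-z(\zeta))$. By Cauchy–Schwarz this is at most $\sqrt{2\alpha}$, whence $z\ge\alpha-\sqrt{\alpha/2}>0$. Monotone convergence as $\zeta\uparrow0$ proves (7), and in particular $s>0$.

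Finally, for $\zeta<0$,

$$\int\log(\lambda-\zeta)\,dm_\nu=\langle\log(\omega-\gamma)\rangle+2(z(\zeta)-\alpha)+2\alpha\log\frac{\alpha}{z(\zeta)}.$$

Indeed, both sides have derivative $-\chi$, and their difference vanishes at $-\infty$. Letting $\zeta\uparrow0$ gives (8). ∎

## Appendix B. Proof of Lemma 3

We first show that there are finitely many stationary points. Fix $w\notin\{\pm1\}^N$ and data with $r\ne0$. We check that the derivative of $g(w)$ with respect to the data is onto.

- If $\sigma>0$, the variation $(E,Ew)$ of $(\Phi,h)$ changes $\Phi^Hr$ by the arbitrary vector $E^Hr$.
- If $\sigma=0$, put $u=w-\mathbf 1$. Variations $E$ of $\Phi$ with $Eu=0$, together with $E=\Phi$, change $\Phi^Hr$ by any $y$ with $\operatorname{Im}u^Hy=0$. The map $y\mapsto\operatorname{Im}(\bar wy)$ sends this hyperplane onto $\mathbb R^N$, because some $\sin\theta_j\ne0$.

By parametric transversality, almost surely all such stationary points are nondegenerate. A point with $r=0$ is a global minimizer and equals $\hat w$. The stationary set is thus countable and semialgebraic, hence finite.

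Exclude the step sizes for which $\eta\gamma_j=1$ at some stationary point. For $\eta<\|\Phi\|^{-2}$, every sequence (4) converges, by the convergence theorem for gradient projection with semialgebraic data [16]. Passing to the limit in (4) shows that the limit is stationary with $\eta\gamma_j\le1$, hence $\eta\gamma_j<1$.

At a limit other than $\hat w$, the matrix $H$ has a negative eigenvalue. By (5), $M_\eta$ is invertible and has an eigenvalue above one. By the center-stable manifold theorem, as used in [17], the points whose orbits stay near this limit form a null set.

It remains to show that preimages of null sets under (4) are null. Let $y=w-\eta\Phi^Hr$. Where no entry of $y$ vanishes, the Jacobian of (4) is

$$\operatorname{diag}(|y|^{-2})\operatorname{Re}\big[\operatorname{diag}(\bar y)(I-\eta Q)\operatorname{diag}(w)\big].$$

The determinant of the second factor is real analytic on the connected set $\mathcal C$. It vanishes when some $y_j=0$, and it is nonzero at $\hat w$. So (4) is a local diffeomorphism outside a null set, as required. ∎

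## Appendix C. Proof of Lemma 4

We omit the superscript $0$. We show that one nearly stationary point produces a set of such points of known volume, and then bound the expected volume.

Choose $\lambda_0>0$ with $\int\log(\lambda+\lambda_0)\,dm_\nu\le L+\varepsilon$, where $\nu$ is the $\gamma$-marginal of $\mu$. Then choose $d$, $\varrho$ and $\delta$ sufficiently small, in this order. Let $O_k$ be the ball of radius $kd$ about $\mu$, and let $O=O_1$. Let $\Omega_N$ be the volume of the ball of radius $\varrho\sqrt N$ in $\mathbb R^N$. Put

$$\mathcal S=\{w:\ \mu_w\in O_2,\ \|g(w)\|\le e^{\varepsilon}\varrho\sqrt N\}.$$

*Lower bound.* Suppose that $\mu_w\in O$ and $\|g(w)\|\le\delta\sqrt N$. Work on event (3) and the event of Lemma 1 for $F(\lambda)=\log(|\lambda|+\lambda_0)$. Then $\det(|H|+\lambda_0I)\le e^{N(L+2\varepsilon)}$.

Let $\xi=(|H|+\lambda_0I)^{-1}\zeta$, with $\zeta$ uniform in the ball of radius $\varrho\sqrt N$. Put $\tilde Q=\operatorname{diag}(\bar w)Q\operatorname{diag}(w)$. At $we^{i\xi}$, the vector $\gamma+ig$ becomes

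$$e^{-i\xi}\big(\gamma+ig+\tilde Q(e^{i\xi}-\mathbf 1)\big).$$

Its linear term in $\xi$ has imaginary part $H\xi$, of norm at most $\varrho\sqrt N$. The $j$th entry of the remainder is at most

$$\xi_j^2|\gamma_j+ig_j|+|\xi_j||(\tilde Q\xi)_j|+|(\tilde Q\xi')_j|,\qquad\text{where }|\xi'_k|\le\xi_k^2 .$$

Every unit linear form in $\zeta$ has fourth moment at most $3\varrho^4$, and $\|\gamma+ig\|^2\le CN$. Hence the linear term has mean square norm at most $CN(\varrho/\lambda_0)^2$, and the remainder at most $CN(\varrho/\lambda_0)^4$. For small $\varrho$ and $\delta$, it follows that $we^{i\xi}\in\mathcal S$ with probability at least $\frac12$.

Two values of $\xi$ giving the same point differ by $2\pi k$, with $k\in\mathbb Z^N$ and $\|k\|\le\varrho\sqrt N/\lambda_0$. For small $\varrho$ there are at most $e^{\varepsilon N}$ such $k$. Thus

$$\operatorname{vol}\mathcal S\ge\tfrac12\Omega_Ne^{-N(L+3\varepsilon)}. \tag{14}$$

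*Upper bound.* Fix $w\neq\mathbf 1$, and put $u=w-\mathbf 1$, $q_w=\|u\|^2/N$ and $R=\|\Phi u\|^2/\|u\|^2$. Then $NR$ is Gamma$(M,1)$. Given $R$, the vector $Qu$ is complex Gaussian with mean $Ru$ and covariance $Rq_w(I-uu^H/\|u\|^2)$.

Add $\sqrt{Rq_w}\,\xi_0u/\|u\|$ to $Qu$, with an independent $\xi_0\sim\mathcal{CN}(0,1)$. The result $y$ has conditional law $\mathcal{CN}(Ru,Rq_wI)$. Write $\bar wy=\tilde\gamma+i\tilde g$.

Suppose that $w\in\mathcal S$, that (3) holds and that $|\xi_0|\le1$. The last condition costs a factor of at most two in probability. Then, for large $N$:

- the empirical law of $(\theta,\tilde\gamma)$ lies in $O_3$;
- $\|\tilde g\|\le e^{2\varepsilon}\varrho\sqrt N$ and $\|\tilde\gamma\|^2\le CN$;
- by (12), $q_w$ and $Rq_w$ are as close as we wish to $q$ and $\mathcal E$;
- $\operatorname{Re}u^Hy=NRq_w+O(\sqrt N)$, so $\|y-Ru\|^2\ge\|\tilde\gamma\|^2-NR^2q_w-O(\sqrt N)$.

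The density of $R$ is $\exp N[\alpha\log(R/\alpha)+\alpha-R+o(1)]$ on this range. The last item cancels the term $-R$. The joint density of $(R,\tilde\gamma,\tilde g)$ on this event is therefore at most

$$e^{N(A+\varepsilon)}e^{-\|\tilde\gamma\|^2/\mathcal E},\qquad A=\alpha\log\frac{\mathcal E}{\alpha q}+\alpha-\log(\pi\mathcal E).$$

Integrating over $R$, $\tilde g$, $\tilde\gamma$ and $\theta$ gives

$$\mathbb E\big[\operatorname{vol}\mathcal S;\ (3)\text{ holds}\big]\le\Omega_Ne^{N(A+4\varepsilon)}J,\qquad J=\int e^{-\|\gamma\|^2/\mathcal E}d\theta\,d\gamma, \tag{15}$$

where $J$ extends over the pairs with empirical law in $O_3$.

*Bounding $J$.* With $s=1-\gamma/z$ we have $\gamma^2/\mathcal E=\beta(1-s)^2$. Let

$$T(\theta,\gamma)=\log(\psi(s)+\varepsilon')-2a\beta(s-b)x .$$

Here $\varepsilon'>0$ is fixed before $d$, so small that replacing $\psi$ by $\psi+\varepsilon'$ multiplies $Z$ by at most $e^\varepsilon$. The function $T$ is continuous with linear growth, so its mean is at least $\langle T\rangle-\varepsilon$ throughout $O_3$. Inserting the factor $\exp\sum_j(T(\theta_j,\gamma_j)-\langle T\rangle+\varepsilon)\ge1$ gives

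$$\tfrac1N\log J\le\log(\pi zZ/\beta)-\langle T\rangle+2\varepsilon .$$

Since $\langle(s-b)x\rangle=(1-b)q/2-\mathcal E/z$,

$$\langle T\rangle\ge\langle\log\psi\rangle-a(1-b)\alpha t+2az .$$

By (14), (15) and Markov's inequality, the exponent of the probability is at most $10\varepsilon$ plus

$$L+A+\log(\pi zZ/\beta)-\langle\log\psi\rangle+a(1-b)\alpha t-2az .$$

By (8), this expression equals

$$\log Z+\alpha\big[a(1-b)t-1-\log t\big]+2(1-a)z+\langle\log s-\log\psi\rangle .$$

Substituting $2z=2\alpha-\langle s^{-1}\rangle$ from (7) gives $\Sigma$. Rescaling $\varepsilon$ completes the proof. ∎

## Appendix D. Proof of Lemma 5

Write $\ell=1-b$. When $a=\ell$, we have $V=|(s-b)e^{i\theta}-\ell|^2$, so $Z$ is a planar Gaussian integral in polar coordinates.

### 1) The case $t<1$

Take $a=t^{-1/2}=1+k$, $b=-k$ and $\psi(s)=(s+k)_+$. Then $Z=1$, and

$$\Sigma=\Big\langle\frac ks-\log\Big(1+\frac ks\Big)\Big\rangle-2\alpha\big(k-\log(1+k)\big)=\int_0^ky\Big[\Big\langle\frac1{s(s+y)}\Big\rangle-\frac{2\alpha}{1+y}\Big]dy .$$

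The function $\omega\mapsto\omega/(1+y\sqrt\omega)$ is concave and increasing. Jensen's inequality with $\omega=s^{-2}$, together with (7), bounds the inner mean by $2\alpha/(1+y\sqrt{2\alpha})$. Since $2\alpha>1$, we get $\Sigma<0$.

### 2) Bounds on $Z$ that are uniform in $\beta$

For $t\ge1$ we take $0<a\le1$, $0<b<1$, and $\psi(s)=se^{-(1-a)/s}$ for $s>0$, extended by zero. Then $\Sigma=\log Z-\alpha G(t)$. The function $\psi$ is convex, with slopes in $[0,1]$.

Let $\mathcal I(\xi)=e^{-\xi}I_0(\xi)$, where $I_0$ is the modified Bessel function, and put

$$K(y)=\frac\beta\pi\int_{-\pi}^\pi e^{-\beta|ye^{i\theta}-\ell|^2}d\theta=2\beta e^{-\beta(y-\ell)^2}\mathcal I(2\beta\ell y).$$

Then $yK(y)$ is the Rice density. With $X=\beta\ell^2/2$ and $B(X)=\sqrt{2\pi X}\,\mathcal I(X)$,

$$\int_0^\infty yK\,dy=1,\qquad\int_0^\infty K\,dy=\frac{B(X)}\ell,\qquad K(y)\le\frac2{e\,|\ell^2-y^2|}. \tag{16}$$

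The last bound is a case of the following inequality. If $U>0$ is affine in $\cos\theta$, then

$$\frac\beta\pi\int_{-\pi}^\pi e^{-\beta U}d\theta\le\frac1{\pi e}\int_{-\pi}^\pi\frac{d\theta}U=\frac2{e\sqrt{U(0)U(\pi)}}. \tag{17}$$

We also need

$$B(X)\le1.176,\qquad B(X)+\tfrac12e^{-2X}\le1.34. \tag{18}$$

The first bound follows from $\max_X\sqrt X\,\mathcal I(X)=0.4688\ldots$ [18]. It implies the second for $X\ge0.56$. For smaller $X$, use the increasing majorant $\bar B(X)=\sqrt{2\pi X}e^{-X+X^2/4}$ of $B$. The derivative of $\bar B+\frac12e^{-2X}$ has the sign of $\sqrt{\pi/(2X)}(1-X)^2e^{X+X^2/4}-1$. This decreases on $(0,1)$ and changes sign in $[0.42,0.44]$. So the maximum is at most $\bar B(0.44)+\frac12e^{-0.84}<1.34$.

Let $D$ be convex and nonincreasing on $[0,\infty)$, with $D(\ell)\ge0$. Bound $D-D(\ell)$ by its linear interpolant at $0,\ell/2,\ell$, and by zero beyond $\ell$. The last bound in (16) gives the nodes $0$ and $\ell/2$ the weights $\omega_0/\ell$ and $\omega_1/\ell$, where

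$$\omega_0=\tfrac2e\log\tfrac{3\sqrt3}4<0.193,\qquad\omega_1=\tfrac4e\log2-2\omega_0<0.635 .$$

Therefore

$$\int_0^\infty DK\,dy\le\Lambda[D]-\frac{D(\ell)}\ell\big(1.176-B(X)\big), \tag{19}$$

where

$$\Lambda[D]=\frac{0.193D(0)+0.635D(\ell/2)+0.348D(\ell)}\ell .$$

We apply this to the convex nonincreasing functions

$$D_1(y)=\psi(b+y)-y,\qquad D_2(y)=D_1(y)+\psi(b-y).$$

*First bound.* If $a=\ell$, then $Z=1+\int D_2K\,dy$, so

$$Z\le1+\Lambda[D_2]. \tag{20}$$

*Second bound.* Let $\frac12\le a\le1$ and $1-a\le b\le1/(4a)$. Put

$$\kappa=\sqrt{\ell/a},\qquad n=1-a+2\sqrt{1-a}+\frac{2a-1}{b+4a-2}.$$

We claim that

$$Z\le\kappa\big(1+\Lambda[D_1]\big)+\frac{1-\kappa}3+\frac{2b\,\psi(b)}{e\,\ell^2(1+n)}. \tag{21}$$

For $0<s<b$, we have $V(s,\pi)=s^2+(4a-2)s+1-4ab\ge s(s+4a-2)>0$. By (17), this range contributes at most $\frac2e\int_0^b\phi\,ds$, where

$$\phi(s)=\frac{\psi(s)}{(1-s)\sqrt{V(s,\pi)}},\qquad\frac{s\phi'(s)}{\phi(s)}\ge\frac{1-a}s+\frac s{1-s}+\frac{2a-1}{s+4a-2}\ge n .$$

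Thus $\phi(s)\le(s/b)^n\psi(b)/\ell^2$, which gives the last term of (21).

For $s\ge b$, we use

$$\mathcal I(\xi/\kappa^2)\le\kappa\,\mathcal I(\xi)+(1-\kappa)e^{-2\xi},\qquad\xi\ge0 .$$

Indeed, the left side is the Laplace transform of the density $\kappa/(\pi\sqrt{u(2-\kappa^2u)})$ on $(0,2/\kappa^2)$. Subtract $\kappa$ times the corresponding density for $\mathcal I(\xi)$. The difference is nonpositive for $u<2$, nonnegative for $u>2$, and has total mass $1-\kappa$.

Put $y=s-b$. Since $b\le\frac12$, we have $\psi(b+y)\le y+\ell$. The range $s\ge b$ therefore contributes at most

$$\kappa\Big(1+\int_0^\infty D_1K\,dy\Big)+(1-\kappa)\int_0^\infty2\beta(y+\ell)e^{-\beta(y+\ell)^2}dy .$$

The last integral equals $e^{-2X}$. Moreover $D_1(\ell)\ge a-\ell$, so $\kappa D_1(\ell)/\ell\ge2(1-\kappa)$. By (18) and (19), the contribution is at most $\kappa(1+\Lambda[D_1])+2(1-\kappa)(1.34-1.176)$. This proves (21).

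### 3) The case $1\le t\le25$

For fixed $a$ and $b$, the function $G$ is concave, so its minimum on an interval is at an endpoint. Table I lists the closed-form bounds (20) and (21), rounded up, and the smaller endpoint value of $G$, rounded down. In each row $\log Z<0.996\,G(t)$, so $\Sigma<0$.

**Table I.** Test parameters.

| Range of $t$ | $a$ | $b$ | Bound | $\log Z\le$ | $G(t)\ge$ |
|---|---|---|---|---|---|
| $[1,\,1.45]$ | $1$ | $0.18$ | (21) | $0.1783$ | $0.1800$ |
| $[1.45,\,1.92]$ | $0.85$ | $1/(4a)$ | (21) | $0.1978$ | $0.2003$ |
| $[1.92,\,2.35]$ | $0.72$ | $1/(4a)$ | (21) | $0.1890$ | $0.1899$ |
| $[2.35,\,3]$ | $0.62$ | $1/(4a)$ | (21) | $0.2209$ | $0.2249$ |
| $[3,\,5]$ | $0.5$ | $0.5$ | (21) | $0.3434$ | $0.3486$ |
| $[5,\,9]$ | $0.38$ | $0.62$ | (20) | $0.6287$ | $0.6474$ |
| $[9,\,25]$ | $0.25$ | $0.75$ | (20) | $1.0970$ | $1.1347$ |

### 4) The case $t\ge25$

Take $a=\ell=t^{-1/2}\le\frac15$. Since $D_2\le D_2(0)=2b/e$, (20) gives $Z\le1+b/\ell=1/\ell$. Also $G(t)=2\log(1/\ell)-2(1-\ell)$. The ratio $(1-\ell)/\log(1/\ell)$ increases with $\ell$ and is below $0.4971$ at $\ell=\frac15$. Hence $0.996\,G(t)>\log(1/\ell)$, and $\Sigma<0$. ∎

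## Appendix E. Proof of Lemma 6

Let $\varepsilon>0$ be small compared with $\delta$. Constants $C$ below depend only on $\alpha$.

For an index set $S$, let $\Pi_S$ be the real orthogonal projection of $\mathbb C^M$ onto the complement of $\{i\Phi_{S^c}\xi:\xi\text{ real}\}$. It is independent of $\Phi_S$. For a fixed unit vector $y\in\mathbb C^S$, the variable $2N\|\Pi_S\Phi_Sy\|^2$ is chi-square with $2M-N+|S|$ degrees of freedom. A net argument and a union bound over $S$ give $\varepsilon_0>0$ such that, w.o.p.,

$$\|\Phi_S^H\Pi_S\Phi_S-z_0I\|\le\varepsilon\qquad\text{for all }|S|\le\varepsilon_0N, \tag{22}$$

as real-linear operators. We also assume (3).

Let $S$ consist of $B$ and all $j$ for which one of $|w_j-1|$, $|w'_j-1|$, $|\gamma_j|$, $|\gamma'_j|$ exceeds $\varepsilon$. Since $\|\gamma\|,\|\gamma'\|\le C\varepsilon_1\sqrt N$, we have $|S|+1\le\varepsilon_0N$ for small $\varepsilon_1\le\varepsilon$.

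*Part (a).* Add $j$ to $S$. By (3), there is a real vector $\xi$, supported off $S$, with $\|\xi\|\le C$ and

$$\Phi(iw_je_j+i\xi)=\Pi_S\Phi(iw_je_j).$$

Test the Hessian on $e_j+\xi$. Off $S$ we have $|w_k-1|\le\varepsilon$ and $|\gamma_k|\le\varepsilon$, so (22) gives

$$-C\varepsilon\le(e_j+\xi)^\top H(e_j+\xi)\le z_0-\gamma_j+C\varepsilon .$$

Hence $s_j\ge-C\varepsilon\ge-\delta$.

*Part (b).* Let $d=w-w'$ and

$$R=\|\operatorname{Re}d_{S^c}\|+\|\operatorname{Im}(Qd)_{S^c}\| .$$

By (3), $\|(I-\Pi_S)\Phi d\|\le C\|\operatorname{Im}(Qd)_{S^c}\|$. Since $\Pi_S$ annihilates $i\Phi_{S^c}\operatorname{Im}d_{S^c}$, it follows that $\|\Phi d-\Pi_S\Phi_Sd_S\|\le CR$. Then (3) and (22) give

$$\|d\|\le C(\|d_S\|+R),\qquad\|(Qd)_S-z_0d_S\|\le\varepsilon\|d_S\|+CR. \tag{23}$$

We next bound $R$. For $j\notin S$,

$$|\operatorname{Re}d_j|=\tfrac12\big||w_j-1|^2-|w'_j-1|^2\big|\le\varepsilon|d_j| .$$

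On $B^c$, the vector $Qd$ equals $\gamma w-\gamma'w'$ up to an error of norm at most $C\Delta$. For $j\notin S$,

$$\operatorname{Im}(\gamma_jw_j-\gamma_j'w_j')=\gamma_j\operatorname{Im}d_j+(\gamma_j-\gamma'_j)\operatorname{Im}w'_j,$$

and $|\gamma_j-\gamma_j'|\le|\gamma_jw_j-\gamma'_jw'_j|+\varepsilon|d_j|$. Hence $R\le C(\varepsilon\|d\|+\Delta)$.

Since $p-p'=d-(Qd-\Phi^H(v-v'))/z_0$, for small $\varepsilon$ the bounds (23) become

$$\|d\|\le C(\|d_S\|+\Delta),\qquad\|p_S-p'_S\|\le C(\varepsilon\|d_S\|+\Delta). \tag{24}$$

Finally, the identity

$$\operatorname{Re}\big[\bar d_j(s_jw_j-s'_jw'_j)\big]=\tfrac12(s_j+s_j')|d_j|^2$$

gives $\frac\delta2\|d_{S\setminus B}\|\le\|p_S-p'_S\|+C\Delta$. Combined with (24), for $\varepsilon$ small compared with $\delta$, this yields

$$\|d_S\|\le2\|d_B\|+C\Delta/\delta\le4\sqrt{|B|}+C\Delta/\delta .$$

Substituting into (24) proves both assertions. ∎

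## References

[1] T. Vu, R. Raich, and X. Fu, "On local linear convergence of projected gradient descent for unit-modulus least squares," arXiv:2206.10832, 2022.

[2] J. Tranter, N. D. Sidiropoulos, X. Fu, and A. Swami, "Fast unit-modulus least squares with applications in beamforming," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[3] S. Zhang and Y. Huang, "Complex quadratic optimization and semidefinite programming," *SIAM J. Optim.*, vol. 16, 2006.

[4] Z.-Q. Luo, W.-K. Ma, A. M.-C. So, Y. Ye, and S. Zhang, "Semidefinite relaxation of quadratic optimization problems," *IEEE Signal Process. Mag.*, vol. 27, 2010.

[5] N. Boumal, "Nonconvex phase synchronization," *SIAM J. Optim.*, vol. 26, 2016.

[6] Y. Zhong and N. Boumal, "Near-optimal bounds for phase synchronization," *SIAM J. Optim.*, vol. 28, 2018.

[7] A. D. McRae, "Benign landscapes for synchronization on spheres via normalized Laplacian matrices," arXiv preprint, 2025.

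[8] H. Liu, M.-C. Yue, A. M.-C. So, and W.-K. Ma, "A discrete first-order method for large-scale MIMO detection with provable guarantees," in *Proc. IEEE SPAWC*, 2017.

[9] A. J. Bray and M. A. Moore, "Metastable states, internal field distributions and magnetic excitations in spin glasses," *J. Phys. C*, vol. 14, 1981.

[10] Y. V. Fyodorov and R. Tublin, "Optimization landscape in the simplest constrained random least-square problem," *J. Phys. A*, vol. 55, 2022.

[11] Z. Fan, S. Mei, and A. Montanari, "TAP free energy, spin glasses and variational inference," *Ann. Probab.*, vol. 49, 2021.

[12] K. Asgari, A. Montanari, and B. Saeed, "Local minima of the empirical risk in high dimension: General theorems and convex examples," arXiv preprint, 2025.

[13] A. Maillard, T. Bonnaire, and G. Biroli, "Topological exploration of high-dimensional empirical risk landscapes: general approach, and applications to phase retrieval," arXiv:2602.17779, 2026.

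[14] B. Huang and M. Sellke, "Strong topological trivialization of multi-species spherical spin glasses," arXiv preprint, 2023.

[15] J. W. Silverstein and Z. D. Bai, "On the empirical distribution of eigenvalues of a class of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, 1995.

[16] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, vol. 137, 2013.

[17] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid saddle points," arXiv:1710.07406, 2017.

[18] J.-B. Baillon, R. Cominetti, and J. Vaisman, "A sharp uniform bound for the distribution of sums of Bernoulli trials," *Combin. Probab. Comput.*, vol. 25, 2016.

[19] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
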